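# PREDICTING THE RECENTRED p-CENTRE HEURISTIC WITHIN A FACTOR BELOW min(3, 1+α) IS PSPACE-HARD

Claude

*Autonomous unpublished manuscript*

The greedy heuristic of Dyer and Frieze solves the weighted p-centre problem within a factor δ = min(3, 1+α), where α bounds the ratio of the weights. They suggested improving it by moving each centre to the 1-centre of its cluster, and by trying several starting points. We show that, when the recentring step is repeated, it is PSPACE-hard to distinguish instances on which every start stays at least δ−ε times the optimum for ever from instances on which a given start eventually comes within 1+ε of it. This holds in the Euclidean plane, for all fixed α ≥ 1 and small ε > 0, and survives sufficiently small inverse-polynomial perturbations of the points. The gap is best possible.

p-centre problem \* heuristic solution \* computational complexity

## 1. Introduction

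Heuristics for locating centres often construct a solution greedily and then improve it locally. See [3,4,6] for examples of these steps. Let V be a set of n points in the Euclidean plane, with weights w(v) ∈ [1, α]. The p-centre problem is to choose points $c_1,\dots,c_p$ of the plane so as to

$$\text{minimize}\quad F(c_1,\dots,c_p)=\max_{v\in V}\ \min_{1\le i\le p} w(v)\,|v-c_i|. \tag{1.1}$$

We denote the minimum by F\*, and put δ = min(3, 1+α).

Dyer and Frieze [4] proved that a greedy choice of centres gives a value of at most δF\*. Gonzalez [6] obtained the unweighted case independently. Dyer and Frieze also proposed recentring each cluster and varying the first centre. They gave no better guarantee for these modifications, and suggested on grounds of NP-hardness that there might be none in general. That argument does not settle the matter. Plesník [10] achieved the ratio 2 for arbitrary weights by another method. Moreover, the hardness of ratios below 2 concerns general metrics [7], while the planar bound of Feder and Greene [5] is about 1.822.

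Repeated recentring is the location–allocation method of Drezner [3]. In Section 2 we determine what can be predicted about it when it is started from the greedy solution. Its final value lies between F\* and δF\*. We prove that it is PSPACE-hard to tell at which end of this range the value will be, even if all starts are tried. The proof also gives, unconditionally, instances on which every start remains near δF\* for $2^{n^{\Omega(1)}}$ rounds, although one start later becomes almost optimal.

The closest earlier results concern the k-means method. Vattani [13] showed that it can take exponentially many iterations in the plane. Roughgarden and Wang [12] showed that computing its outcome is PSPACE-complete when the dimension is unrestricted, following similar results for local search [9]. Both constructions prescribe the initial centres. Here the heuristic chooses its own initial centres, and the hardness covers the whole range allowed by its guarantee.

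Chains of discs were used as wires in [8], and points that hold centres near prescribed sites are used in, for example, [2]. The order in which the unweighted greedy rule fills a square is described in [11]. We use all three ideas.

## 2. A recentring heuristic

Consider the following procedure, for a start s ∈ V.

**Heuristic R(s)**

(0) Pick s. Until p points have been picked, pick a point v of greatest *score*, that is, w(v) times the distance from v to the nearest point already picked. These p points are the centres of round 0.

(1) For t = 1, 2, …, assign each point to the nearest centre of round t−1, breaking ties by index. Move each centre to the weighted 1-centre of its cluster, or leave it in place if the cluster is empty. These are the centres of round t.

Let $F_t(s)$ be the value of F at the centres of round t. It is nonincreasing in t, and we call its limit $F_\infty(s)$. Theorem 1 of [4] states that $F_0(s)\le\delta F^*$ if s has greatest weight.

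**Theorem 1.** *Fix α ≥ 1, ε > 0 and a language 𝓛 in PSPACE. From a word ω one can compute, in polynomial time, a set V of n rational points in the unit square with weights in [1, α], an integer p, and a point s\* ∈ V of greatest weight, such that:*

(a) *If ω ∉ 𝓛, then $F_t(s)\ge(\delta-\varepsilon)F^*$ for all s ∈ V and all t.*

(b) *If ω ∈ 𝓛, the same inequality holds for all s ∈ V and $t\le 2^{|\omega|}$, but $F_\infty(s^*)\le(1+\varepsilon)F^*$.*

*For some constant κ, both statements remain true if each point is moved by at most $n^{-\kappa}$.*

**Corollary 2.** *Fix α ≥ 1, and consider planar instances with rational data, weights in [1, α] and a start s of greatest weight. It is PSPACE-complete to decide whether $F_\infty(s)$ is at most a given rational. For each fixed δ′ < δ it is PSPACE-hard to find a number between $F_\infty(s)$ and $\delta'F_\infty(s)$. The same holds for the minimum of $F_\infty$ over all starts.*

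The factor δ cannot be increased, since Step (0) already supplies such a number for δ′ = δ.

The proof rests on a simple observation. A cluster whose smallest disc is fixed by two opposite points has its centre midway between them. Gaining or losing one outer point can therefore move the centre sideways, while hardly changing the radius. This movement transfers points to or from a slightly smaller neighbouring cluster, and so signals travel in the direction of decreasing radius. A signal in the opposite direction needs a latch, which must be rearmed from a larger cluster after each use. We first show that this restricted feedback is enough.

### 2.1. Latch systems

A *latch system* has a state z = (z₁, z₂, …) of finitely many bits, and Boolean circuits $S_i$ and $C_i$ which *set* and *clear* them. In each step, simultaneously for all i,

$$z_i\leftarrow S_i(z)\vee\bigl(z_i\wedge\neg C_i(z)\bigr). \tag{2.1}$$

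The circuit $S_i$ may read only $z_1,\dots,z_{i-1}$, whereas $C_i$ is unrestricted. One further circuit is called the *alarm*. We write z(k) for the state after k steps.

**Lemma 1.** *From ω one can construct in polynomial time a latch system and a state z(0) such that the alarm is 0 on z(k) for $k\le2^{|\omega|}$, and is 1 on some z(k) if and only if ω ∈ 𝓛.*

**Proof.** Encode the configurations of a polynomial-space machine for 𝓛 by m ≥ |ω| bits. Let the circuit Φ perform one step of the machine and fix halting configurations. The state consists of bits $x_1,y_1,\dots,x_{m+2},y_{m+2}$, in this order, followed by two m-bit registers A and B. Read x as a binary number with leading bit x₁, and call the state *quiet* if x = y.

Set $x_j$ and $y_j$ if $x_i<y_i$ for some i < j. Clear $x_j$ if the state is quiet and all later bits of x are 0. Clear $y_j$ if $x_j=0$. From a quiet state with x > 0, one step clears the last nonzero bit $x_j$. The next clears $y_j$ and sets all later bits of x and y. The state is then quiet, and x has fallen by 1.

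The registers receive instructions only in quiet states, according to x modulo 4:

- if x ≡ 3, set all of B;
- if x ≡ 2, clear the bits of B that are 0 in Φ(A);
- if x ≡ 1, set all of A;
- if x ≡ 0, clear the bits of A that are 0 in B.

Begin with $x=y=2^{m+2}-1$, with A the initial configuration A₀, and with B = 0. We first have x = y = 0 after $2(2^{m+2}-1)$ steps, and from then on $B=\Phi^{2^m}(A_0)$. Let the alarm be 1 when x = y = 0 and B is accepting. ∎

### 2.2. Networks on the grid

Call the points of ℤ² *sites*. A *network* is a finite set of sites, called *cells*, together with directed grid edges between cells, called *links*. The links must form no directed cycle.

Each cell has a horizontal or vertical *axis*. The two grid edges at the cell along its axis are its *ends*, and the other two are its *flanks*. Links leave a cell only through its flanks.

In each round a cell shows a digit, from {0,1} if it is *binary* and from {0,1,2,3} if it is *quaternary*. A binary cell has at most one leaving link. There are three kinds of cell, and each computes its digit from digits of the previous round.

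- A *reader* receives links only through its ends. If it has two predecessors, both are binary. It shows φ(k)+φ′(k′), where k, k′ are their digits and φ, φ′ are fixed tables with entries in {0,1,2,3}. A missing predecessor counts as showing 0.
- A *relay* is binary. It copies the digit of a binary predecessor across one flank, and has a leaving link on the other.
- A *latch* is binary. It has one binary predecessor, across an end, and a leaving link to a reader. Across its other flank lies its *trigger*, a binary reader with a parallel axis and no leaving link. The edge between latch and trigger is not a link. The latch obeys (2.1), being set by its predecessor and cleared by its trigger.

**Lemma 2.** *From ω one can construct in polynomial time a network of polynomial diameter, with digits for round 0 and two binary readers u, u′, such that:*

(i) *The cells u and u′ always agree. The first round t₁ in which they show 1 exceeds $2^{|\omega|}$, and is finite if and only if ω ∈ 𝓛.*

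(ii) *Each maximal run of rounds in which the predecessor of a latch shows 1 has length at least 2.*

(iii) *We have u = h−(2,0) and u′ = h+(2,0), with h ∈ 4ℤ². Both have vertical axes, and all other cells in h+[−4,4]×[−2,2] lie directly above them. The cells without leaving links are u, u′ and the triggers.*

**Proof.** Any grid path serves as a wire, with delay equal to its length, if we put relays where it goes straight and readers where it turns.

A *box* has a quaternary reader at (0,0), which receives bits k, k′ from (±1,0) and shows 2k+k′. A reader at (0,1) copies this digit. Readers at (±1,1) then compute any two Boolean functions of (k, k′) and send them upwards. Unused inputs and outputs are omitted. Thus a box can serve as a gate, a constant, a fork or a crossing of two wires.

A latch at (0,0) has its predecessor at (0,1). Its successor, at (1,0), sends the output upwards, and its trigger, at (−1,0), is fed from below.

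Represent the system of Lemma 1 by N nodes joined by wires. The nodes are boxes, latches, and the pair u, u′, both of which receive the alarm. We may assume that every bit and gate is used, since a gate may ignore an input. By the restriction on the $S_i$, the nodes can be put in a row so that every wire goes to the right, except those ending at triggers. Let each of these exceptional wires begin at a copying box of its own. Put these boxes at the right of the row, in the reverse order of the latches. The exceptional wires are then nested, and we draw them below the row without crossings.

Within a square of constant size round each node, lead its other wires to the top side, with inputs to the left of outputs. This is possible for a box because its two inputs are consecutive in cyclic order. Draw each such wire up, right and down, using columns and a row of its own. A directed walk along these wires and through the nodes never moves left outside the node squares, and leaves each node to the right of where it entered. This remains so if it changes wires at crossings. Since each column has only one direction, the walk cannot be closed. Also, no link leaves a trigger. We may therefore magnify the drawing by a factor W and replace each crossing by a suitably rotated box, without creating a directed cycle.

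It remains to fix the delays. Measure wires between the cells called (0,0) above, or up to u or u′, counting the edge from trigger to latch. Place all these reference cells of the N nodes at sites with even coordinate sum. Then all lengths are even, and are at most some even T = O(NW).

Put Δ = (N+1)T. Give the jth node the label jT if it is a box. Give each latch the label 0 as a source and Δ as a destination, and give u and u′ the label Δ. Lengthen each wire to the difference of its labels, which is at least T. This is possible when W is a large multiple of N². Indeed, each wire passes through a private square of side Ω(W), where comb-shaped detours add any even length up to Ω(W²), while Δ = O(N²W).

In round 0 let the latches show z(1), and let every other signal have its value on z(0). We claim that in round t the latches show z(1+⌊t/Δ⌋), and a signal at delay θ ∈ [1, Δ] from the latches has its value on z(1+⌊(t−θ)/Δ⌋). The inductive step is immediate for wires and boxes. A latch in round t receives $S_i(z(k))$ and $C_i(z(k))$, where k = ⌊t/Δ⌋. Repeating (2.1) with the same two inputs has no further effect, so the latch shows $z_i(k+1)$, as claimed.

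This gives (i) and (ii). The layout gives (iii), after a translation. ∎

### 2.3. The points

Fix a rational a with 1 ≤ a ≤ α, a < 2 and 1+a ≥ δ−ε/2. Choose a site o ∈ (2,0)+4ℤ² at distance at least 8 from all cells. Translate by a vector of 4ℤ² so that o and the cells lie in Q = [0, L]², at distance at least 8 from its boundary, where L is a polynomially bounded power of 2. Put

$$v=h-(1,0),\quad v'=h+(1,0),\quad o'=o+(1,0),\quad M=(L+1)^2,\quad G=20M^2.$$

Number the cells by distinct integers i(c) ∈ [1, M] which decrease along links, and define the *level* of c by

$$\lambda(c)=3G+10M\,i(c).$$

For a binary cell c with successor c′, let β(c) = β(c′)+2 if c′ is a relay, and β(c) = 2 otherwise. Thus β(c) ≤ 2M.

Each cell has a *positive direction* perpendicular to its axis, and a *standard shift* σ(c,d) for each digit d, as follows.

| Cell c | Positive direction | σ(c,d) |
|---|---|---|
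| binary, with a leaving link | away from that link | (2d−1)β(c) |
| quaternary | away from a chosen leaving link | 4d−6 |
| trigger | towards its latch | 2Gd |
| u or u′ | towards h | 4d−2 |

If a quaternary cell has a second leaving link, its shift away from that link is the standard shift for 3−d. We regard that link as carrying 3−d, and reverse the table of its reader accordingly.

Each grid edge e in Q is given a number ℓ(e).

| Edge e | ℓ(e) |
|---|---|
| link entering c through an end | λ(c) |
| link entering a relay c | λ(c)−1+β(c) |
| edge between a latch c and its trigger | λ(c)+2 |
| uv, vh, hv′, v′u′ | 0 |
| oo′ | 1 |
| any other edge | 10G |

Let K = K₀L⁵ and R = K³, where K₀ is a sufficiently large integer depending on a and ε. The *home* of a site has as its first coordinate the sum of 2R+2ℓ(e) over the edges to its left in its row. Its second coordinate is the corresponding sum over the edges below it in its column.

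A point associated with an edge e has *reach* r from an endpoint c if its coordinate along e, measured from the home of c, is R+r. Its reaches from the two endpoints sum to 2ℓ(e).

A *block* consists of the following points.

*Hubs.* Each site of Q has a hub, except that if a > √2 we omit the four diagonal neighbours of each of u, u′ and o. The hub of a cell c with initial digit d lies at its home, displaced by σ(c,d) in the positive direction. Other hubs lie at their homes. We name hubs by their sites. The hubs u, u′ and o are *light*, with weight 1, and the rest are *heavy*, with weight a. All hubs except o′, v and v′ are called *regular*.

*End points.* Consider an end of a cell c. Let q ∈ {2,4} be the number of possible digits of the predecessor across it, or let q = 1 if there is none. On this edge put points $P_0,\dots,P_{q-1}$ of weight 1, where $P_k$ has reach λ(c)+2k−q from c.

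Let b(k,k′) be the mean of the coordinates, in the positive direction from the home of c, of $P_k$ on one end and $P'_{k'}$ on the other. By choosing these coordinates we can make b any sum of a function of k and a function of k′. We take

- b = σ(c, φ(k)+φ′(k′)) for a reader;
- b = −β(c) for a relay;
- b = −2 or G for a latch, according as k = 0 or 1 on its input end.

*Tokens.* On each link e entering a relay, and each edge e between a latch and its trigger, put one point of weight 1 midway between the two homes. It has reach ℓ(e) from both.

End points and tokens are together called *edge points*. The *nominal position* of a hub is its site, and that of an edge point is the midpoint of its edge. Every point lies within O(LG) = O(L⁵) of 2R times its nominal position.

From now on we allow each point to be perturbed by at most 1/K, with reaches referring to the unperturbed points. Every point is still within K of 2R times its nominal position. We write ≈ for equality up to O(1/K), and use two estimates.

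First, suppose that a centre lies within O(K) of the home of c, and is displaced from it by ξ in the direction of an edge e at c. By Pythagoras' theorem, since K²/R = 1/K, its distance from a point on e of reach r is

$$\approx R+r-\xi. \tag{2.2}$$

Second, all nominal weighted distances that we compare are O(L⁵), and their squares are integer multiples of a fixed rational. Two unequal ones therefore differ by Ω(L⁻⁵). Since RL⁻⁵ ≥ K², a strict inequality between them also holds for the actual points.

### 2.4. The greedy step

**Lemma 3.** *Run Step (0) on a block, starting from the hub (0,0) or (L,L). It first picks the remaining regular hubs, each with score greater than a(2R+3). It then picks o′, with score ≈ a(2R+2). After that the greatest score is ≈ 2aR.*

**Proof.** We work with nominal positions until the last paragraph. Identify ℤ² with the Gaussian integers, and let $\Lambda_j=(1+\mathrm i)^j\,\mathbb Z^2$ and J = 2 log₂L. Distinct points of $\Lambda_j$ are at least $2^{j/2}$ apart.

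For j ≤ J, every point of Q is within $2^{j/2}$ of $\Lambda_{j+1}\cap Q$, with equality only at points of $\Lambda_j$. To see this, note that $\Lambda_{j+1}$ is a square lattice whose squares have their centres in $\Lambda_j$, and that it is invariant under reflection in the sides of Q.

The first two picks are the two points of $\Lambda_{J+1}\cap Q$. Suppose that j ≥ 2, and that the picks so far include $\Lambda_{j+1}\cap Q$ and lie in $\Lambda_j$. An unpicked heavy hub of $\Lambda_j$ has score at least $a2^{j/2}$, which exceeds every score outside $\Lambda_j$. All sites of Λ₃ ∩ Q have heavy hubs. Hence, by downward induction on j, all heavy hubs of Λ₂ are picked before any point outside Λ₂.

Next we show that all hubs of Λ₁ are picked before any other point. A site outside Λ₁ is at distance 1 from Λ₃ ∩ Q. So its hub has score at most a, and each edge point has score at most 3/2. Consider two cases.

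(a) Some light hub is unpicked. Its diagonal neighbours are absent if a > √2. Otherwise their scores are at most a√2 < 2, and they cannot be picked before it. Its score is therefore 2, which exceeds both a and 3/2.

(b) All light hubs have been picked. Then so has all of Λ₂ ∩ Q, and edge points have score at most √5/2. An unpicked hub of Λ₁ has score at least a√2, which exceeds both a and √5/2.

Once the hubs of Λ₁ have been picked, each remaining hub has score a. Edge points have score 1/2 if a < √2, and at most √5/2 < a otherwise. So the remaining hubs come next. No two of them are adjacent, and the actual score of each is a times its distance from the nearest adjacent hub. This distance is ≈ 2R for v and v′, and ≈ 2R+2 for o′. For the others it exceeds 2R+G, because their edges have ℓ(e) ≥ 3G and standard shifts are at most 2G in size. ∎

### 2.5. The recentring step

We name each centre by the hub at which it starts.

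**Lemma 4.** *Suppose that a cluster consists of the hub of a cell c and edge points on edges at c, with at least one on each end. Let r₊, r₋ be the greatest reaches on the two ends, and let b be the mean coordinate of these two points in the positive direction. Let f₊, f₋ be the greatest reaches on the positive and negative flanks, or −∞ for an empty flank. Put ρ = (r₊+r₋)/2, and suppose that*

$$I=[\,f_+-\rho,\ \rho-f_-\,]$$

*has length at least 1. Then the weighted 1-centre is displaced from the home of c by ≈ (r₊−r₋)/2 along the axis, and by ≈ y in the positive direction, where y is the point of I nearest to b.*

**Proof.** Let P, P′ be the two outermost end points. For η = O(K), let D(η) be the disc with P and P′ on its boundary whose centre has coordinate η in the positive direction. By (2.2), this centre has axial coordinate ≈ (r₊−r₋)/2, and the radius is ≈ R+ρ. The disc contains the other end points, whose reaches are smaller by at least 2. It contains the points of the positive flank if η ≥ f₊−ρ+O(1/K), and misses one of them if η ≤ f₊−ρ−O(1/K). The symmetric statement holds for the negative flank.

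Let D(η₀) have diameter PP′, so that η₀ ≈ b. If it contains all the edge points, it is their smallest enclosing disc, and b is within O(1/K) of I.

Otherwise suppose, by symmetry, that it misses a point of the positive flank. Increase η from η₀ until D(η) first contains all such points. Then η ≈ f₊−ρ ≈ y. Since I has length at least 1, D(η) also contains the points of the negative flank. The part of the disc on the positive side of PP′ grows with η, so some flank point P″ lies on the boundary of D(η) and outside D(η₀). The triangle PP′P″ is then acute at P″, and its other angles are close to 45°. Hence D(η) is the smallest enclosing disc.

In either case the hub has weighted distance O(K) from the centre, and does not affect it. ∎

**Lemma 5.** *Let the centres of round 0 in a block be its regular hubs, with or without o′. Then the following hold in every round t ≤ t₁.*

(A) *The centre of each cell c is displaced from its home by ≈ x along the axis, where |x| ≤ 3/2, and by ≈ y in the positive direction. If c shows d in round t, the shift y equals σ(c,d), except that a latch showing 1 has 2 ≤ y ≤ G, and a trigger showing 0 has 0 ≤ y ≤ G/2.*

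(B) *If a latch shows 1 while its trigger and predecessor show 0, its shift exceeds that of its trigger by at least 2.*

(C) *The centre of h is within O(K) of its hub, and at distance ≈ 2R from both v and v′. If o′ is not a centre and t ≥ 1, the centre of o is the weighted 1-centre of {o, o′}. All other centres not belonging to cells remain at their hubs.*

**Proof.** These statements hold for t = 0. Assume them in round t < t₁, and consider the next assignment.

The points v and v′ go to h, since the centres of u and u′ are at distance ≈ 2R+2 from them and all others are farther away. The new centre of h is their midpoint. The hub o′, if it is not a centre, goes to o. Every other hub goes to its own centre. An edge point can go only to the centre of an endpoint of its edge. We use (2.2) for each kind of edge.

(a) *An end of c which is not a link.* Its point has reach at most 4G from c, and at least 16G from the other endpoint. It goes to c.

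(b) *A link entering c through an end.* If the link carries the digit k, the predecessor is shifted away from it by 2(2k−q+1). Let x be the displacement of c towards the link. The distance of $P_j$ from the predecessor's centre, less its distance from that of c, is

$$\approx\bigl(q-2j+2(2k-q+1)\bigr)-(2j-q-x)=4(k-j)+2+x.$$

This is at least 1/2 for j ≤ k, and at most −1/2 for j > k. So c receives exactly $P_0,\dots,P_k$. A latch showing 1 may be shifted farther away, but then c still receives both points.

(c) *A link from c to a relay c′.* The distance of the token from the centre of c, less its distance from that of c′, is ≈ the sum of their shifts. As β(c) = β(c′)+2, the relay receives the token exactly when c shows 1.

(d) *The edge between a latch and its trigger.* If their shifts differ by at least 2, the token goes to the one with the larger shift. Suppose that the predecessor of the latch shows 0. Then (A) and (B) imply that the latch receives the token exactly when it shows 1 and its trigger shows 0. If the predecessor shows 1, we allow either outcome.

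Statement (C) follows. We now apply Lemma 4 to each cell c. The values q, q′ on its ends satisfy q+q′ ≤ 5, and |2k−q+1| ≤ q−1. Hence the new axial displacement is at most 3/2 in size, and |ρ−λ(c)+1| ≤ 3/2.

A point on a link from c to c′ has reach at most λ(c′)+2M ≤ λ(c)−8M from c. It therefore permits any shift of up to 5M away from that link. The only other flank points are tokens of the following two kinds.

- A token on the link entering a relay requires that relay to have shift at least β(c).
- A token between a latch and its trigger requires the latch, if it holds the token, to have shift at least 7/2 when k = 0 and at least 5/2 when k = 1. If the trigger holds it, the lower bound on the trigger's shift is at most 10M² = G/2.

Thus I always has length at least 1.

It follows that a reader other than a trigger has shift b, the standard shift of its new digit. A relay has shift β(c) with its token and −β(c) without it. A trigger with new digit 1 has shift 2G. With new digit 0 its shift lies in [0, G/2], and is 0 if it lacks the token. If the predecessor of a latch showed 1, then b = G and the shift of the latch lies in [5M, G]. Otherwise its shift is 7/2 with the token and −2 without it, which by (d) agrees with (2.1). This proves (A).

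Finally, suppose that the hypothesis of (B) holds in round t+1. If the predecessor showed 0 in round t, the latch has the token, and the two shifts are 7/2 and 0. If it showed 1, then by Lemma 2(ii) we have t ≥ 1 and it also showed 1 in round t−1. The latch therefore showed 1 in round t, and by (b) it now holds no point of its leaving link. Its shift is then G, while that of the trigger is at most G/2. This proves (B).

The errors do not accumulate, since the new centres depend only on the clusters. ∎

### 2.6. Proofs of the theorem and corollary

**Proof of Theorem 1.** Let a block have n₀ = O(L²) points, of which n₁ are regular hubs. Put

$$g=2n_0+1,\qquad p=gn_1+n_0.$$

For 1 ≤ i ≤ g, let $\tau_i$ be the number obtained by reading the binary expansion of i in base 3. These numbers are O(g²), and none is the mean of two others. Let V consist of g copies of the block, the ith translated by $20RL\tau_i(1,1)$. Its nominal diameter is O(L⁵), as required. Let s\* be the hub (0,0) of the first copy.

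Fix any start s. Call a copy *good* if it does not contain s, or if s = s\*. We claim that the first pick in a good copy is its corner (0,0) or (L,L). This is clear for the copy containing s = s\*. Otherwise, when that pick is made, the choice of the $\tau_i$ ensures that there is a unique nearest copy already containing a pick. That copy contains the nearest pick to every point of the good copy, and lies wholly to the north-east or wholly to the south-west. The opposite corner is heavy and is strictly farthest from each such pick, which proves the claim.

Once a copy contains a pick, its scores depend only on its own picks. So Lemma 3 applies to each good copy. By the scores in that lemma, the good copies receive all their regular hubs first, then all their hubs o′, and only then other points. Together they receive at least p−n₀ = gn₁ picks, and at most p ≤ (g−1)(n₁+1).

Hence each good copy starts as in Lemma 5. Every copy contains a centre, and its centres stay in its convex hull, so the copies never interact. For t < t₁, the point v of a good copy is at distance ≈ 2R from its nearest centre. Thus

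$$F_t(s)\ge a(2R-1)\qquad(s\in V,\ t<t_1). \tag{2.3}$$

Put E = 2aR/(1+a), and note that E ≥ R. In each copy, place centres at the heavy regular hubs and at the weighted 1-centres of {u,v}, {u′,v′} and {o,o′}. This uses gn₁ ≤ p centres. Each of the three pairs has value E+O(K), and each edge point is within R+O(K) of a heavy regular hub. Hence F\* ≤ E+O(K). On the other hand, the bound of [4] gives $F^*\ge F_0(s^*)/(1+a)\ge E-1$. Therefore

$$F^*=E\,\bigl(1+O(K^{-2})\bigr). \tag{2.4}$$

For large K₀, (2.3), (2.4) and Lemma 2(i) give (a) and the first part of (b).

Now let ω ∈ 𝓛 and s = s\*, so that t₁ is finite and all copies are good. In round t₁ the centres of u and u′ are at distance ≈ 2R−2 from v and v′ respectively. They therefore take these points in round t₁+1, leaving h alone in its cluster. All other points are assigned as in the proof of Lemma 5.

In nominal coordinates with origin u, the cluster of u now consists of points of weight 1 at (0,0) and (0,±½), and a point of weight a at (1,0). Its weighted 1-centre is (ξ,0), where

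$$a(1-\xi)=\sqrt{\xi^2+\tfrac14},\qquad 0<\xi<1.$$

The weighted 1-centre is unique, and so depends continuously on the points. Thus the actual centre, divided by 2R, is arbitrarily close to this position when K₀ is large. The position (ξ,0) is at distance less than 1 from u and v, and more than ½ from every edge point. Consequently the cluster of u in round t₁+2 is exactly {u,v}. Similarly that of u′ is {u′,v′}.

Every other point is then assigned to a centre at weighted distance at most E+O(K). After recentring we have $F_{t_1+2}(s^*)\le E+O(K)$, and (2.4) gives the rest of (b).

All coordinates are bounded by a polynomial in L, and n ≥ L. After scaling into the unit square, the permitted perturbation 1/K is therefore at least $n^{-\kappa}$ for a constant κ. ∎

**Proof of Corollary 2.** The reduction computes E, which approximates F\* by (2.4). Both hardness statements now follow from Theorem 1 with ε small.

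For membership in PSPACE, note that by Helly's theorem each centre is the weighted 1-centre of at most three points of V. Its coordinates are algebraic of bounded degree, so each round can be carried out exactly in polynomial space. There are at most $(n+1)^{3p}$ possible lists of centres, and the limiting value is reached within that many rounds. The starts can be tried in turn. ∎

## 3. Comments and conclusions

We have shown that recentring and the choice of start, even when combined, leave the worst-case ratio of the greedy heuristic at min(3, 1+α) in the plane. This conclusion needs no complexity assumption. Nor does the following one, obtained by taking 𝓛 to contain every word. For some γ > 0 there are arbitrarily large instances on which no start improves on (δ−ε)F\* within $2^{n^\gamma}$ rounds, although one start eventually reaches (1+ε)F\*. A long period without appreciable progress thus gives no guarantee about the final value.

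The case α = 1 is the unweighted problem, where the gap is 2. For larger α the construction uses at most two different weights.

Independent Gaussian noise of standard deviation $n^{-\kappa-1}$ in each coordinate moves some point by more than $n^{-\kappa}$ with probability at most $ne^{-n^2/2}$. The reduction therefore survives such noise with high probability. By contrast, the outcome of the k-means method can be computed in expected polynomial time under any inverse-polynomial Gaussian noise [1].

Finally, our result concerns the outcome of this heuristic, and says nothing new about the hardness of approximating F\* itself. It requires p to grow with n. We have not treated the further suggestion in [4] of solving k-centre subproblems with k > 1.

## References

[1] D. Arthur, B. Manthey and H. Röglin, "Smoothed analysis of the k-means method", *J. ACM* **58**, Article 19 (2011).

[2] L. Blank, K. Bringmann, P. Chalermsook, Karthik C.S., B. Kolbe, H. Le and G. van Wordragen, "Fine-grained complexity of continuous Euclidean k-center", arXiv:2603.28265 (2026).

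[3] Z. Drezner, "The p-centre problem – Heuristic and optimal algorithms", *J. Oper. Res. Soc.* **35**, 741–748 (1984).

[4] M.E. Dyer and A.M. Frieze, "A simple heuristic for the p-centre problem", *Oper. Res. Letters* **3**, 285–288 (1985).

[5] T. Feder and D.H. Greene, "Optimal algorithms for approximate clustering", in: *Proceedings of the 20th Annual ACM Symposium on Theory of Computing*, 434–444 (1988).

[6] T.F. Gonzalez, "Clustering to minimize the maximum intercluster distance", *Theoret. Comput. Sci.* **38**, 293–306 (1985).

[7] W.L. Hsu and G.L. Nemhauser, "Easy and hard bottleneck location problems", *Discrete Appl. Math.* **1**, 209–216 (1979).

[8] N. Megiddo and K.J. Supowit, "On the complexity of some common geometric location problems", *SIAM J. Computing* **13**, 182–196 (1984).

[9] C.H. Papadimitriou, A.A. Schäffer and M. Yannakakis, "On the complexity of local search", in: *Proceedings of the 22nd Annual ACM Symposium on Theory of Computing*, 438–445 (1990).

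[10] J. Plesník, "A heuristic for the p-center problem in graphs", *Discrete Appl. Math.* **17**, 263–268 (1987).

[11] L. Pronzato and A. Zhigljavsky, "Quasi-uniform designs with optimal and near-optimal uniformity constant", *J. Approx. Theory* **294**, 105931 (2023).

[12] T. Roughgarden and J.R. Wang, "The complexity of the k-means method", in: *Proceedings of the 24th Annual European Symposium on Algorithms* (2016).

[13] A. Vattani, "k-means requires exponentially many iterations even in the plane", *Discrete Comput. Geom.* **45**, 596–616 (2011).
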